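\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\Iorb}{I_{\text{ORBGRAND}}}

\begin{document}

\title{ORBGRAND: A Short Proof of the Achievable Rate for General Bit Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits guessing random additive noise decoding (ORBGRAND) weights each received bit by the rank of its reliability, so its decoding metric is a sum of dependent terms. Li and Zhang determined its generalized mutual information for memoryless binary-input channels, under i.i.d.\ uniform random coding, with no query limit and with continuously distributed reliabilities. We give a short, self-contained proof of their theorem. The variance of one binomial random variable disposes of the dependence, after which achievability follows from Markov's inequality and the weak law of large numbers. No covariance of ranks, U-statistic or limiting cumulant generating function is needed. A comparison with one auxiliary channel shows that the ensemble average error probability tends to one above the same rate. We also give the corrected formula for tied reliabilities ranked in random order, and carry the achievability argument over to bit-interleaved coded modulation with continuously distributed reliabilities.
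\end{abstract}

\section{Introduction}

Guessing random additive noise decoding (GRAND) \cite{duffy2019} removes candidate error patterns from the hard decisions, one at a time, and stops when a codeword appears. Ordered reliability bits GRAND (ORBGRAND) \cite{duffy2022} schedules these patterns using only the ranks of the bit reliabilities. Ranks are convenient in hardware, but each depends on the whole received block, so the standard formula for the generalized mutual information (GMI) of an additive metric \cite{ganti2000} does not apply as it stands.

Liu, Wei, Chen and Zhang \cite{liu2023} obtained the achievable rate of ORBGRAND for the Gaussian channel with antipodal input. Li and Zhang \cite[Thm.~1]{li2024} extended it to general memoryless bit channels. Their proof rests on three lemmas. The first finds the limiting mean of the metric of the transmitted codeword. The second shows that its variance vanishes, by examining covariances of rank-weighted terms. The third finds the limiting cumulant generating function of the metric of a competing codeword. Each refers to an appendix of \cite{liu2023} for details. The same scheme is used for companded ranks in \cite{li2025}.

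A second route appears in \cite{li2026a}. There the transmitted metric is written as a U-statistic and treated by a Berry--Esseen theorem, and the competing metric is treated by a strong large-deviation expansion. A matching ensemble converse is built on these estimates in \cite{li2026b}. Those two works reach the third-order term of the rate, which we do not attempt.

In this paper, we prove the theorem of \cite{li2024} from one lemma, which looks at one rank at a time. We normalize the metric so that its exponential has mean exactly one for every competing codeword. The whole rate formula then arises as a single expectation, through the law of large numbers for the transmitted codeword. This gives achievability, which is the direction proved in \cite{li2024}. Since the GMI is described there as the largest rate at which the ensemble average error probability vanishes, we prove the converse too. It uses the same lemma and a comparison with an auxiliary channel.

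The ingredients have precedents. The closeness of a normalized rank to the cumulative distribution function (cdf) of the reliability motivates the cdf-GRAND of \cite{liu2023}, and is displayed as a heuristic in \cite[Eqn.~(16)]{li2026a}. Mean-square replacement of ranks by uniform variables is a classical device for rank tests \cite{hajek1967}. The threshold argument is Shannon's \cite{shannon1957}, applied to the usual mismatched information density, and the converse contains the standard proof of the strong converse of Wolfowitz \cite{wolfowitz1957}. The auxiliary channel is a memoryless counterpart of the linear reliability model of \cite{duffy2022,mariona2025}. Our contribution is to combine these into a short proof.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:gmi} proves the theorem and discusses ties. Section~\ref{sec:bicm} treats bit-interleaved coded modulation (BICM), and Section~\ref{sec:conclusion} concludes.

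\section{System Model and ORBGRAND Decoding Rule}
\label{sec:model}

\subsection{System Model}

The channel is memoryless, with output densities $q_+(y)$ and $q_-(y)$ under the inputs $+1$ and $-1$. The output space and its reference measure $dy$ are arbitrary, and no symmetry is assumed. For a rate $R>0$ in nats, the codebook has $M=\lceil e^{NR}\rceil$ codewords of length $N$. Its entries $\rv X_n(m)$ are independent and identically distributed (i.i.d.), uniform on $\{+1,-1\}$. Messages are equiprobable.

From the $n$-th output $\rv Y_n$, the receiver forms the log-likelihood ratio (LLR) and the hard decision
\begin{equation*}
\rv T_n=\ln\frac{q_+(\rv Y_n)}{q_-(\rv Y_n)},\qquad
\hat{\rv X}_n=\operatorname{sgn}(\rv T_n),
\end{equation*}
where $\operatorname{sgn}(0)=+1$. We drop the subscript for a generic channel use. Let $\Psi$ be the cdf of the reliability $|\rv T|$, and let $\rv R_n\in\{1,\dots,N\}$ be the rank of $|\rv T_n|$ in increasing order.

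Until Section~\ref{sec:discussion}, we assume that $|\rv T|$ is \emph{continuously distributed}, that is, almost surely finite and without atoms. This assumption is explicit in \cite{li2026a,li2026b}. It is implicit in \cite{li2024}, where the ranks form a permutation and $\Psi(|\rv T|)$ is uniform. Proposition~\ref{prop:ties} covers all other bit channels.

\subsection{ORBGRAND Decoding Rule}

Let $\rv B_n(m)=\mathbf 1(\rv X_n(m)\ne\hat{\rv X}_n)$. These bits form the error pattern that leads from the hard decisions to codeword $m$. ORBGRAND tests patterns in nondecreasing order of the sum of the ranks of the flipped positions. With no query limit, as in \cite[Thm.~1]{li2024}, it therefore returns a message minimizing
\begin{equation}
\rv D(m)=\frac1N\sum_{n=1}^N\frac{\rv R_n}{N}\,\rv B_n(m).
\label{eq:metric}
\end{equation}

Let $P_e$ be the error probability averaged over messages and codebooks. In the analysis, message $1$ is sent and $\rv Z=\min_{m\ge2}\rv D(m)$. However the decoder chooses among minimizers, the symmetry of the ensemble gives
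\begin{equation}
\Pr[\rv D(1)>\rv Z]\le P_e\le\Pr[\rv D(1)\ge\rv Z].
\label{eq:sandwich}
\end{equation}
As in \cite{li2024}, the GMI of ORBGRAND is the supremum of the rates for which $P_e\to0$ as $N\to\infty$.

\section{GMI Analysis of ORBGRAND}
\label{sec:gmi}

\subsection{The GMI Formula and Its Proof}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:model}, with $|\rv T|$ continuously distributed, let
\begin{equation}
\begin{aligned}
\mu={}&\frac12\int_{q_+(y)<q_-(y)}\Psi\left(\left|\ln\frac{q_+(y)}{q_-(y)}\right|\right)q_+(y)\,dy\\
&+\frac12\int_{q_+(y)>q_-(y)}\Psi\left(\left|\ln\frac{q_+(y)}{q_-(y)}\right|\right)q_-(y)\,dy.
\end{aligned}
\label{eq:mu}
\end{equation}
Then the GMI of ORBGRAND, in nats per channel use, equals
\begin{equation}
\Iorb=\ln2-\inf_{\theta<0}\left\{\int_0^1\ln(1+e^{\theta t})\,dt-\theta\mu\right\}.
\label{eq:rate}
\end{equation}
More precisely, $P_e\to0$ if $R<\Iorb$, and $P_e\to1$ if $R>\Iorb$.
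\end{theorem}

\begin{IEEEproof}
Put $\rv U_n=\Psi(|\rv T_n|)$. We use three facts about the model.
\begin{itemize}
\item[(a)] The pairs $(\rv U_n,\rv B_n(1))$ are i.i.d.\ copies of a pair $(\rv U,\rv B)$ with $\rv U$ uniform on $[0,1]$, and almost surely $\rv R_n$ is the rank of $\rv U_n$. This holds because $\Psi$ is the cdf of an atomless law.
\item[(b)] Given the channel output, the bits $\rv B_n(m)$ with $m\ge2$ are independent and fair, because the competing codewords are independent of the output.
\item[(c)] $\mu=\E[\rv U\rv B]$ and $0<\mu\le1/4$. The identity restates (\ref{eq:mu}), and the bounds follow from $\Pr[\rv B=1\mid\rv Y]=1/(1+e^{|\rv T|})\in(0,1/2]$.
\end{itemize}
The following consequence of (a) is proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:lln}
If $f:[0,1]\times\{0,1\}\to\mathbb R$ is Lipschitz in its first argument, then, in probability,
\begin{equation*}
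\frac1N\sum_{n=1}^N f\left(\frac{\rv R_n}{N},\rv B_n(1)\right)\longrightarrow\E f(\rv U,\rv B).
\end{equation*}
\end{lemma}

For $\theta\le0$, define
\begin{equation*}
i_\theta(u,b)=\ln\frac{2e^{\theta ub}}{1+e^{\theta u}},
\end{equation*}
which is $|\theta|$-Lipschitz in $u$. Its mean is
\begin{equation}
J(\theta):=\E\, i_\theta(\rv U,\rv B)=\ln2+\theta\mu-\int_0^1\ln(1+e^{\theta t})\,dt,
\label{eq:J}
\end{equation}
so (\ref{eq:rate}) reads $\Iorb=\sup_{\theta<0}J(\theta)$.

\emph{Achievability.} Let $R<\Iorb$. Choose $\theta<0$ and $\gamma$ with $R<\gamma<J(\theta)$, and set
\begin{equation*}
\rv S(m)=\sum_{n=1}^N i_\theta\left(\frac{\rv R_n}{N},\rv B_n(m)\right).
\end{equation*}
This is $N\theta\rv D(m)$ plus a term that does not depend on $m$, so $\rv D(m)\le\rv D(1)$ exactly when $\rv S(m)\ge\rv S(1)$. For every $u$, the average of $e^{i_\theta(u,b)}$ over $b\in\{0,1\}$ is one. Hence (b) gives $\E e^{\rv S(m)}=1$ for $m\ge2$. By (\ref{eq:sandwich}), the union bound and Markov's inequality,
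\begin{equation}
P_e\le\Pr[\rv S(1)<N\gamma]+(M-1)e^{-N\gamma}.
\label{eq:threshold}
\end{equation}
The first term vanishes because $\rv S(1)/N\to J(\theta)>\gamma$ by Lemma~\ref{lem:lln}. The second is at most $e^{-N(\gamma-R)}$. Thus $P_e\to0$.

\emph{Converse.} The ranks are a permutation of $1,\dots,N$, so by (b) the law of $\rv Z$ does not depend on the channel (cf.\ \cite[Sec.~III-A]{li2026a}). We may therefore study $\rv Z$ on a channel of our choice.

For $\theta\le0$, let $W_\theta$ be the memoryless channel that draws $\rv U$ uniformly from $[0,1]$, flips the input with probability $e^{\theta\rv U}/(1+e^{\theta\rv U})$ to obtain $\hat{\rv X}$, and outputs $(\rv U,\hat{\rv X})$. Let $\mathbb P_\theta$ be the joint law of the codebook and the output when message $1$ is sent over $W_\theta$. Compute (\ref{eq:metric}) from the $\hat{\rv X}_n$ and the ranks of the $\rv U_n$. Then (a) and (b) hold, and the means of $\rv U\rv B$ and $i_\theta(\rv U,\rv B)$ are
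\begin{align*}
\mu_\theta&=\int_0^1\frac{te^{\theta t}}{1+e^{\theta t}}\,dt,\\
C_\theta&=\ln2+\theta\mu_\theta-\int_0^1\ln(1+e^{\theta t})\,dt.
\end{align*}

Let $R>\Iorb$. On $(-\infty,0]$, the function $\mu_\theta$ increases strictly and continuously from $0$ to $1/4$. By (c), $\mu_{\theta_0}=\mu$ for some $\theta_0\le0$, and then $C_{\theta_0}=J(\theta_0)\le\Iorb<R$. Taking $\theta$ slightly below $\theta_0$, we can choose $a$ and $\gamma$ with
\begin{equation*}
\mu_\theta<a<\mu,\qquad C_\theta<\gamma<R.
\end{equation*}

Under $\mathbb P_0$ the output is independent of the codebook, so $\mathbb P_0[\rv D(1)<\rv Z]\le1/M$ by symmetry. Moreover, $d\mathbb P_\theta/d\mathbb P_0=e^{\rv L}$, where $\rv L=\sum_n i_\theta(\rv U_n,\rv B_n(1))$. Therefore
\begin{equation*}
\mathbb P_\theta[\rv D(1)<\rv Z]\le\mathbb P_\theta[\rv L>N\gamma]+\frac{e^{N\gamma}}{M}\longrightarrow0
\end{equation*}
by the weak law of large numbers. Lemma~\ref{lem:lln} with $f(u,b)=ub$ shows that $\rv D(1)$ tends in probability to $\mu_\theta$ on $W_\theta$, and to $\mu$ on the original channel. The first limit gives
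\begin{align*}
\Pr[\rv Z\ge a]&=\mathbb P_\theta[\rv Z\ge a]\\
&\le\mathbb P_\theta[\rv D(1)\ge a]+\mathbb P_\theta[\rv D(1)<\rv Z]\longrightarrow0.
\end{align*}
The second limit and (\ref{eq:sandwich}) then give
\begin{equation*}
1-P_e\le\Pr[\rv D(1)<a]+\Pr[\rv Z\ge a]\longrightarrow0,
\end{equation*}
as required.
\end{IEEEproof}

\subsection{Discussion on the Proof and on Tied Reliabilities}
\label{sec:discussion}

Two choices remove the calculations of the earlier proofs. First, Lemma~\ref{lem:lln} compares the ranks with the $\rv U_n$ in absolute mean. The triangle inequality is indifferent to dependence, so the joint law of two ranks is never needed. Second, the factors $1+e^{\theta\rv R_n/N}$ are placed inside the metric. The integral in (\ref{eq:rate}) then comes from the same lemma as $\mu$, and the competing codewords need no asymptotic analysis in (\ref{eq:threshold}).

The converse never evaluates the lower tail of a single competing metric. That tail is a large deviation of the Wilcoxon signed-rank statistic, studied in \cite{klotz1965} and, more finely, in \cite{li2026a}. Like the converse in \cite{li2026b}, ours concerns the random ensemble and not individually designed codes.

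Some assumption on atoms is necessary for (\ref{eq:mu}) and (\ref{eq:rate}) to hold as written. On a binary erasure channel with positive erasure probability, both integrals in (\ref{eq:mu}) vanish, and (\ref{eq:rate}) gives $\ln2$, which exceeds the capacity. The same proof yields the correct statement.

\begin{proposition}
\label{prop:ties}
Consider any memoryless bit channel, possibly with infinite LLRs, and let equal reliabilities be ranked in uniformly random order. Then both limits in Theorem~\ref{thm:main} hold when $\mu$ in (\ref{eq:rate}) is replaced by $\tilde\mu=\E[\tilde\Psi(|\rv T|)\rv B]$, where
\begin{equation*}
\tilde\Psi(t)=\Pr[|\rv T|<t]+\tfrac12\Pr[|\rv T|=t].
\end{equation*}
If $\Pr[\rv T=0]=0$, every rate below the unmodified value (\ref{eq:rate}) remains achievable.
\end{proposition}
\begin{IEEEproof}
The reduction is given in Appendix~\ref{app:ties}.
\end{IEEEproof}

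\section{Application in BICM}
\label{sec:bicm}

In BICM \cite{caire1998}, each group of $k$ code bits labels one of $2^k$ constellation points, which is sent over a memoryless channel. Averaging over the other bits turns label position $j$ into a bit channel. In \cite{li2024}, the rate (\ref{eq:rate}) is summed over these $k$ channels. One can also rank all the bits together, as analyzed in \cite[Sec.~IV]{li2025}, although bits of the same symbol then have dependent reliabilities. We show that the achievability argument covers this case too, without claiming the rate as new.

Take $\lceil e^{NR}\rceil$ codewords of $kN$ i.i.d.\ uniform bits. Let $\rv T_{n,j}$ be the LLR of bit $j$ of symbol $n$. Assume that each $|\rv T_{n,j}|$ is continuously distributed, with cdf $\Psi_j$. Let $\rv R_{n,j}$ be its rank among all $kN$ reliabilities, with ties inside a symbol broken by label position. Put
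\begin{gather*}
\bar\Psi=\frac1k\sum_{j=1}^k\Psi_j,\qquad
\rv U_{n,j}=\bar\Psi(|\rv T_{n,j}|),\\
\bar\mu=\frac1k\sum_{j=1}^k\E[\rv U_{1,j}\rv B_{1,j}(1)],
\end{gather*}
and let $\bar J(\theta)$ be the right side of (\ref{eq:J}) with $\bar\mu$ in place of $\mu$. Then $P_e\to0$ whenever
\begin{equation*}
R<k\sup_{\theta<0}\bar J(\theta).
\end{equation*}

To see this, count the contribution of each symbol to $\rv R_{n,j}/k$. Given $\rv Y_n$, symbol $n$ contributes a constant in $[0,1]$. The other $N-1$ symbols contribute independent variables in $[0,1]$, each with mean $\rv U_{n,j}$. Hence
\begin{equation*}
\E(\rv R_{n,j}/k-N\rv U_{n,j})^2\le(N-1)/4+1\le N.
\end{equation*}
Set $\rv S(m)=\sum_{n,j}i_\theta(\rv R_{n,j}/(kN),\rv B_{n,j}(m))$. Replacing the normalized ranks by the $\rv U_{n,j}$ changes $\rv S(1)/N$ by at most $k|\theta|N^{-1/2}$ in absolute mean, and leaves an average of $N$ i.i.d.\ bounded terms. Their mean is $k\bar J(\theta)$, because $\rv U_{1,j}$ is uniform when $j$ is chosen uniformly. Thus $\rv S(1)/N\to k\bar J(\theta)$ in probability, and (\ref{eq:threshold}) applies unchanged.

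\section{Conclusion}
\label{sec:conclusion}

For memoryless bit channels with continuously distributed reliabilities, the GMI formula of Li and Zhang and its ensemble converse follow from one binomial variance and elementary coding arguments. The same proof handles randomly broken ties, once the cdf is replaced by its midpoint version. The method is confined to the first-order rate: the error in replacing the ranks is of the same order as the fluctuations of the metric, so it does not recover the dispersion found in \cite{li2026a,li2026b}.

\appendices

\section{Proof of Lemma \ref{lem:lln}}
\label{app:lemma}

Given $\rv U_n$, the count $\rv R_n-1=\sum_{j\ne n}\mathbf 1(\rv U_j<\rv U_n)$ is binomial with parameters $N-1$ and $\rv U_n$. Hence
\begin{align*}
&\E\left[(\rv R_n-N\rv U_n)^2\mid\rv U_n\right]\\
&\qquad=(N-1)\rv U_n(1-\rv U_n)+(1-\rv U_n)^2\le N,
\end{align*}
and so $\E|\rv R_n/N-\rv U_n|\le N^{-1/2}$. Let $c$ be a Lipschitz constant of $f$. By the triangle inequality, the average in the lemma differs from $\frac1N\sum_n f(\rv U_n,\rv B_n(1))$ by at most $cN^{-1/2}$ in absolute mean. The latter is an average of bounded i.i.d.\ variables, and tends to $\E f(\rv U,\rv B)$ by the weak law of large numbers.

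\section{Proof of Proposition \ref{prop:ties}}
\label{app:ties}

Append to each output an independent variable $\rv V_n$, uniform on $[0,1]$. Writing $\Psi(t-)=\Pr[|\rv T|<t]$ for $t\in[0,\infty]$, redefine
\begin{equation*}
\rv U_n=(1-\rv V_n)\,\Psi(|\rv T_n|-)+\rv V_n\,\Psi(|\rv T_n|).
\end{equation*}
This is the distributional transform \cite{ruschendorf2009}. To check that it is uniform, let $G$ be the quantile function of $|\rv T|$ and let $\rv A$ be uniform on $[0,1]$. Given $G(\rv A)=t$, the variable $\rv A$ is uniform on the possibly degenerate interval $[\Psi(t-),\Psi(t)]$. So $(|\rv T_n|,\rv U_n)$ has the law of $(G(\rv A),\rv A)$.

Almost surely, sorting the $\rv U_n$ sorts the reliabilities and orders equal ones by the $\rv V_n$, that is, uniformly at random. Thus (a) and (b) hold, and averaging over $\rv V$ gives $\E[\rv U\rv B]=\tilde\mu$. Also $\tilde\mu\le1/4$, since $\Pr[\rv B=1\mid\rv Y,\rv V]\le1/2$. The proof of Theorem~\ref{thm:main} therefore applies with $\tilde\mu$ in place of $\mu$, except for the converse when $\tilde\mu=0$.

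In that case the claimed threshold is $\ln2$. In any codebook, the success probabilities of messages sharing a codeword sum to at most one. Hence $1-P_e\le2^N/M$, which vanishes for $R>\ln2$.

Finally, if $\Pr[\rv T=0]=0$, then (\ref{eq:mu}) equals $\E[\Psi(|\rv T|)\rv B]\ge\tilde\mu$. The last assertion follows because (\ref{eq:rate}) is nonincreasing in $\mu$.

\end{document}
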